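# The Exact Price of Preference Data for Post-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference data tells a learner which of two responses is better, but not by how much. Zhao, Dai and Awasthi modeled post-training as routing queries to $m$ pretrained circuits, and showed that learning from rankings can lose a factor $\Omega(\sqrt m)$ in utility. We determine this loss, which is known as distortion. For every pretrained model facing enough queries, the best distortion of a randomized algorithm is $(1+o(1))\sqrt{2Gm}$, where $G=0.5963\ldots$ is the Euler–Gompertz constant. As a special case, this settles the leading constant for randomized voting with unit-sum utilities. Algorithms that commit to a single model, as in the original theorem, typically lose much more. With $r$ internal representations, their distortion is $\Theta(\min\{m,\sqrt{mr}\})$ for almost every class of two or more representation maps. Finally, we characterize the randomized distortion of every pretrained model up to an absolute constant, with no condition on the number of queries. This improves the original dependence on model capacity quadratically, to the optimal rate.

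## 1 Introduction

Comparisons between responses are a convenient form of human feedback, and much of language model post-training depends on them. They do not, however, distinguish a query on which the choice of response matters a great deal from one on which it hardly matters. A model that cannot satisfy all queries at once needs exactly this information.

Zhao, Dai and Awasthi [ZDA25] made this obstacle quantitative. In their framework, a model sends each of $n$ queries to one of $r$ internal representations, using a map from a class $\Phi$, and from there to one of $m$ circuits. Their main theorem says that any post-training algorithm, even one with unlimited noiseless comparisons, can fall short of the best attainable model by a factor

$$
\Omega\left(\min\left\{\sqrt m,\ \frac{n}{\sqrt{n(r+\log|\Phi|)}+r}\right\}\right). \tag{1}
$$

They give no matching algorithm. Is $\sqrt m$ the true price of preference data? How much capacity does a model need in order to avoid it?

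We answer both questions.

1. **Randomized algorithms (Theorem 3.2).** Every pretrained model admits distortion at most $\sqrt{2Gm}\approx1.0921\sqrt m$. For every pretrained model facing enough queries, this is asymptotically optimal, including the constant.
2. **Algorithms that commit to one model (Theorem 3.3).** This is the setting in which (1) was proved. Here the true order for almost every class $\Phi$ is $\min\{m,\sqrt{mr}\}$. For $r\ge m$, the lower bound thus rises from $\sqrt m$ to $m$, which is the guarantee obtained by ignoring the data altogether.
3. **Arbitrary capacity (Theorem 3.4).** One combinatorial parameter determines the randomized distortion of each pretrained model up to an absolute constant. As a consequence, the second term in (1) improves to the optimal $n/(r+\log_m|\Phi|)$.

### 1.1 Related works

**Distortion in post-training.** The closest work is [ZDA25]. We use its model and its idea of grouping queries at random so that no representation can separate the groups. Gölz, Haghtalab and Yang [GHY25] study distortion caused by disagreement among users with Bradley–Terry preferences, and [BTR26] extends their guarantees to overlapping groups of users. Those bounds depend on the noise level, and they do not concern a restricted class of routers.

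**Distortion in voting.** Distortion was introduced in [PR06]. The case $r=1$ of our problem is randomized voting with unit-sum utilities. There, the argument of Boutilier et al. [BCH+15] gives a lower bound of roughly $\sqrt m/2$, and Ebadian, Kahng, Peters and Shah [EKPS24] achieve $2\sqrt m$. To our knowledge, the leading constant was open. From these papers we borrow the step of mixing with the uniform distribution, and the observation that an alternative ranked $t$-th has utility at most $1/t$. Our hard instances use utilities that are uniform on a prefix of the ranking, which are known to be extremal [EFLS26]. A recent preprint [Add26] finds the sharp constant for a different objective, the additive loss in a single election.

**Stable lotteries.** The rule of [EKPS24] rests on the stable lotteries of [CJMW20]. These were generalized in [CLR+25, NSL25]. The fixed-point argument in our Lemma A.2 comes from that line of work; see [CFH+26, Theorem 4]. We apply it to a score weighted by reciprocal rank and solve the resulting extremal problem exactly.

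## 2 A formal setting for post-training

**Formal model.** We follow [ZDA25]. There is a set $\mathcal Q$ of $n$ queries, a set $\mathcal Z$ of $r$ representations, a nonempty class $\Phi\subseteq\mathcal Z^{\mathcal Q}$, and $m\ge2$ circuits, which we identify with $[m]$. We refer to these data as the *pretrained model*. A *post-trained model* consists of a map $\phi\in\Phi$ and a possibly stochastic router $g:\mathcal Z\to\Delta([m])$. The symbols $\mathbb E_q$ and $\Pr_q$ refer to a uniformly random query.

A *policy* is a map $\pi=g\circ\phi$ with $\phi\in\Phi$ and $g:\mathcal Z\to[m]$. The set $\Pi$ of policies contains all constant maps and is closed under relabeling circuits. There are $m^d$ such pairs $(\phi,g)$, where

$$d:=r+\log_m|\Phi|.$$

A *lottery* is a distribution $\mu$ on $\Pi$, and we write $\mu_q(s)=\Pr_{\pi\sim\mu}[\pi(q)=s]$. A post-trained model amounts to a lottery whose policies all use the same $\phi$.

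Answering query $q$ with circuit $s$ has utility $u_q(s)\ge0$. Except in Proposition 3.6, we require $\sum_su_q(s)=1$, which is the setting of the strongest form of (1). Our lower bounds assume that distinct circuits give distinct responses, so that every such table is a valid utility. This assumption is also implicit in [ZDA25]. Put

$$U(\mu)=\mathbb E_q\sum_s\mu_q(s)u_q(s).$$

Choosing a circuit uniformly at random gives $U(\mathrm{unif})=1/m$.

**Learning from preferences.** An algorithm $\mathcal A$ knows the pretrained model and the order $\succ_u$ that $u$ induces on the circuits at each query. Its *distortion* is

$$\sup_u\frac{\max_{\pi\in\Pi}U(\pi)}{U(\mathcal A(\succ_u))}.$$

A *deterministic* algorithm returns one post-trained model, whose router may still be stochastic. These are the algorithms treated in [ZDA25]. A *randomized* algorithm draws its model at random and is judged by expected utility, so it can return any lottery.

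Let $D_{\rm det}$ and $D_{\rm rand}$ be the infimum distortions of the two kinds of algorithm. Then $1\le D_{\rm rand}\le D_{\rm det}$, and the two agree when $|\Phi|=1$.

**Ties.** A *profile* $\sigma$ gives a strict ranking $\sigma_q(1),\dots,\sigma_q(m)$ for each query. A utility is *consistent* with $\sigma$ if it is nonincreasing along each ranking. Our algorithms break ties arbitrarily. For lower bounds, note that every consistent utility is a limit of unit-sum utilities that induce exactly $\sigma$. An algorithm with distortion at most $D$ therefore satisfies

$$
U(\pi)\le D\cdot U(\mathcal A(\sigma))\quad\text{for all }\pi\in\Pi\text{ and all }u\text{ consistent with }\sigma. \tag{2}
$$

## 3 The price of preference data

### 3.1 Warm-up: Two maps can cost a factor of $m$

We start with a small example in which (1) is far from the truth.

**Example 3.1.** Let $\mathcal Q=\{1,2\}\times[m]^2$ and $\Phi=\{\phi_1,\phi_2\}$, where $\phi_j(b,x_1,x_2)=x_j$. Query $(b,x_1,x_2)$ ranks circuit $x_b$ first. By symmetry, suppose that a deterministic algorithm selects $\phi_1$. Let the queries with $b=2$ put all their utility on $x_2$, and let the other queries be indifferent.

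Since $x_2$ is independent of $x_1$, every router on top of $\phi_1$ earns exactly $1/m$. The policy $\phi_2$ earns $\frac12+\frac1{2m}$. Hence $D_{\rm det}\ge(m+1)/2$.

The algorithm fails here because the rankings do not reveal which representation matters. We first measure the loss that remains when it can hedge between representations.

### 3.2 A sharp bound for every pretrained model

Let

$$G=\int_0^\infty\frac{e^{-x}}{1+x}\,dx=0.596347\ldots$$

**Theorem 3.2.** *Every pretrained model satisfies*

$$D_{\rm rand}\le\sqrt{2Gm}.$$

*Conversely, for each $\varepsilon\in(0,1)$ there is a constant $C$ such that every pretrained model with $m\ge C$ and $n\ge C\sqrt m\,d\ln m$ satisfies*

$$D_{\rm det}\ge D_{\rm rand}\ge(1-\varepsilon)\sqrt{2Gm}.$$

All proofs are in Appendix A. Both directions come from one extremal problem: maximizing $\sum_t(y_{t-1}-y_t)y_t/t$ over sequences with $y_0=1$. Its value is $G/2$. For the upper bound, a fixed-point argument reduces the competition against all policies to this problem on one ranking at a time. For the lower bound, the extremal sequence tells us how many different circuits to place at each rank.

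### 3.3 A larger lower bound for deterministic algorithms

The behavior in Example 3.1 turns out to be typical.

**Theorem 3.3.** *Every pretrained model satisfies*

$$D_{\rm det}\le\min\{m,\sqrt{2Gmr}\}.$$

*Conversely, fix $m$, $r$ and $N\ge2$, and let $\Phi$ consist of $N$ independent uniformly random maps $\mathcal Q\to\mathcal Z$. With probability tending to one as $n\to\infty$:*

*(a) $D_{\rm det}\ge c\min\{m,\sqrt{mr}\}$ for an absolute constant $c>0$;*

*(b) $D_{\rm det}\ge(1-\varepsilon)\sqrt{2Gmr}$, provided $N$ and $m/r$ exceed a constant depending only on $\varepsilon\in(0,1)$.*

The upper bound is attained by a router that ignores its input. For a typical class, then, a deterministic algorithm gains at most a constant factor in worst-case distortion by using the representations at all. The lower bounds follow from Theorem A.3, which applies to any given class $\Phi$ with an explicit condition on $n$.

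### 3.4 Models of arbitrary capacity

A model that can give each query its favorite circuit has distortion one. To interpolate between this case and Theorem 3.2, define for real $k\ge1$

$$
R(k)=\max_{f:\mathcal Q\to[m]}\ \min_{\mu\in\Delta(\Pi)}\ \Pr_q\big[\mu_q(f(q))<1/k\big],
\qquad
\Lambda=\inf_{k\ge1}\Big(k+\frac{mR(k)}k\Big).
$$

Thus $R(k)$ is the fraction of queries that must be given up if the others are to receive a prescribed circuit with probability at least $1/k$. The definition involves neither rankings nor utilities.

**Theorem 3.4.** *Every pretrained model satisfies $\Lambda/80\le D_{\rm rand}\le2\Lambda$.*

The difficulty in the lower bound is that a labeling $f$ which defeats the learner may also defeat the best policy. We use Brouwer's theorem to find a labeling of intermediate difficulty between $f$ and a constant.

**Corollary 3.5.** *Every pretrained model satisfies*

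$$D_{\rm det}\ge D_{\rm rand}\ge\frac1{800}\min\Big\{\sqrt m,\ \frac nd\Big\}.$$

*For all $m$, $n$ and integers $1\le d\le n$, some pretrained model with these parameters has $D_{\rm det}\le2\min\{\sqrt m,n/d\}$.*

The second term in (1) is at most $\sqrt{n/(r+\log|\Phi|)}$, so the corollary improves it at least quadratically. Distortion of order $\sqrt m$ already appears with $\sqrt m\,d$ queries, whereas (1) needs order $m(r+\log|\Phi|)$.

**Noisy preferences.** A second theorem of [ZDA25] gives an $\Omega(m)$ bound for utilities in $[0,1]$ under linear Bradley–Terry noise. There, the learner sees the probabilities $u_q(s)/(u_q(s)+u_q(s'))$, where we read $0/0$ as $1/2$. This setting has an exact answer.

**Proposition 3.6.** *For utilities in $[0,1]$ with no unit-sum constraint, under either noiseless or linear Bradley–Terry feedback, the best randomized distortion equals*

$$k^*=\max_f\min_\mu\max_q\frac1{\mu_q(f(q))}\le m.$$

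*If $\varepsilon\in(0,1)$ and $n>3\varepsilon^{-2}md\ln m$, then $k^*\ge m/(1+\varepsilon)$.*

**Consequences for voting.** With $r=1$, Theorem 3.2 shows that the optimal distortion of randomized voting rules with unit-sum utilities is $(1+o(1))\sqrt{2Gm}$. With $\Phi=\mathcal Z^{\mathcal Q}$ and $r\le m$, post-training becomes the selection of a committee of $r$ alternatives. Theorem 3.4 can thus be read as extending the $\Theta(\min\{\sqrt m,m/r\})$ bound for committees [CNPS17, BHLS22] to arbitrary classes $\Phi$.

## 4 Token selection as a case study

The gap between deterministic and randomized algorithms does not require a random class. Suppose each query contains several tokens, and post-training can choose to retain any one of them in the representation. If a representation is too small to retain most of them at once, the gap appears whatever else $\Phi$ contains.

Call $\chi:\mathcal Q\to[\kappa]$ a *feature* if $\chi=\gamma\circ\phi$ for some $\phi\in\Phi$ and $\gamma:\mathcal Z\to[\kappa]$.

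**Proposition 4.1.** *There is an absolute constant $C$ with the following property. Suppose there are $L\ge\max\{1,2\ln r\}$ features that are independent and uniform on $[\kappa]$ for a random query. If $m\ge C\kappa L^2$ and $n\ge C\sqrt{m\kappa}\,d\ln m$, then*

$$D_{\rm det}\ge\tfrac14\sqrt{2Gm\kappa}\ge\tfrac14\sqrt\kappa\,D_{\rm rand}.$$

## 5 Discussion

In the routing model, preference data carries two separate costs. Not knowing the strength of preferences costs a factor of about $\sqrt{2Gm}$ for every model of limited capacity. Having to commit to one representation map costs a further factor of up to order $\sqrt{\min\{r,m\}}$. Mixing over post-trained models removes the second cost in expectation.

Two questions remain open. We characterize $D_{\rm rand}$ for each class, but $D_{\rm det}$ only in the worst case and for typical classes. Our upper bounds are also information-theoretic, and we do not know whether they can be attained efficiently when $\Pi$ is given implicitly.

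## A Omitted proofs

### A.1 Proof of Theorem 3.2

For $t\ge1$, define

$$I_t=\int_0^\infty\frac{x^{t-1}}{(1+x)^t}e^{-x}\,dx,\qquad a_t=tI_t,\qquad a_0=1.$$

Then $I_1=G$, and $I_t$ decreases strictly to zero by dominated convergence. Both halves of the theorem use the following lemma, which we prove at the end of this subsection.

**Lemma A.1.**

*(i) For $t\ge1$, we have $a_{t-1}-a_t=t(I_t-I_{t+1})$. In particular, $0<a_t\le1$.*

*(ii) For all real $y_0,\dots,y_T$ with $y_0=1$,*

$$\sum_{t=1}^T\frac{(y_{t-1}-y_t)y_t}{t}\le\frac G2.$$

We begin with the upper bound.

**Lemma A.2.** *For every profile $\sigma$, set $A\subseteq\mathcal Q$ and real $k>0$, there is a lottery $\mu$ such that, for all consistent $u$ and all $\pi\in\Pi$,*

$$\frac1n\sum_{q\in A}u_q(\pi(q))\le kU(\mu)+\frac G{2k}\cdot\frac{|A|}n.$$

*Proof.* Let $t(q,\pi)$ be the position of $\pi(q)$ in $\sigma_q$. For a lottery $\mu$, put

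$$
y_{q,t}(\mu)=\Big(1-k\sum_{\tau\le t}\mu_q(\sigma_q(\tau))\Big)_+,
\qquad
W_\pi(\mu)=\sum_{q\in A}\frac{y_{q,t(q,\pi)}(\mu)}{t(q,\pi)}.
$$

Consider the correspondence that sends $\mu$ to the set of lotteries supported on $\arg\max_\pi W_\pi(\mu)$. Its values are nonempty and convex, and its graph is closed because each $W_\pi$ is continuous. By Kakutani's theorem it has a fixed point $\mu$.

We have $k\mu_q(\sigma_q(t))\,y_{q,t}=(y_{q,t-1}-y_{q,t})\,y_{q,t}$ whether or not $y_{q,t}$ vanishes. The fixed-point property and Lemma A.1(ii) therefore give

$$
\max_\pi W_\pi(\mu)=\mathbb E_{\pi\sim\mu}W_\pi(\mu)
=\frac1k\sum_{q\in A}\sum_{t=1}^m\frac{(y_{q,t-1}-y_{q,t})y_{q,t}}t\le\frac{G|A|}{2k}.
$$

Now fix $u$, $\pi$ and $q$, and let $t=t(q,\pi)$. Each of the first $t$ circuits has utility at least $u_q(\pi(q))$. Hence $u_q(\pi(q))\le1/t$, and

$$
u_q(\pi(q))-k\sum_s\mu_q(s)u_q(s)
\le u_q(\pi(q))\Big(1-k\sum_{\tau\le t}\mu_q(\sigma_q(\tau))\Big)\le\frac{y_{q,t}}t.
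$$

Sum over $q\in A$ and use the nonnegativity of utilities outside $A$. ∎

Apply the lemma with $A=\mathcal Q$. Since $U(\mathrm{unif})=1/m$, we obtain

$$
U(\pi)\le k\,U(\mu)+\frac{Gm}{2k}\,U(\mathrm{unif}). \tag{3}
$$

For $k=\sqrt{Gm/2}$, both coefficients equal $k$. The equal mixture of $\mu$ and $\mathrm{unif}$ then has distortion at most $2k=\sqrt{2Gm}$.

We prove the lower bound in a more general form. Given features $\chi_1,\dots,\chi_L:\mathcal Q\to[\kappa]$, in the sense of Section 4, define

$$
\beta=\min_{\psi\in\Phi}\frac1L\sum_{j=1}^L\ \sum_{z\in\mathcal Z,\,y\in[\kappa]}
\min\Big\{\Pr_q[\psi=z,\chi_j=y],\ \frac{\Pr_q[\psi=z]}\kappa\Big\}.
$$

The $j$-th inner sum is one minus the total variation distance between the law of $(\psi,\chi_j)$ and the law of $\psi$ paired with an independent uniform label. So $\beta$ is close to one when every map in $\Phi$ is uninformative about most of the features.

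**Theorem A.3 (Generalization of the lower bound in Theorem 3.2).** *For each $\varepsilon\in(0,1)$ there is a constant $C\ge1$ such that, whenever $m\ge C\kappa L^2$ and $n\ge C\sqrt{m\kappa}\,d\ln m$,*

$$D_{\rm det}\ge(\beta-\varepsilon)\sqrt{2Gm\kappa}.$$

*If $\kappa=1$, the same bound holds for $D_{\rm rand}$.*

Every pretrained model has the constant feature, for which $\kappa=L=\beta=1$. This case is the lower bound in Theorem 3.2.

*Proof.* We may assume $\beta>\varepsilon$. Let $\eta\in(0,\varepsilon)$ be small in terms of $\varepsilon$, and fix $T\ge1$ with $I_{T+1}\le\eta G$. Set

$$
K=\sqrt{\frac{2m}{G\kappa}},\qquad
k_t=L\Big\lceil\frac{KI_t}L\Big\rceil\ \ (t\le T),\qquad
k_{T+1}=0,\qquad
m'=m-\kappa\sum_{t\le T}k_t.
$$

The $k_t$ are nonincreasing. Also $K/L\ge\sqrt C$ and $\kappa K/m=2/(GK)$. For $C$ large in terms of $\eta$ and $T$, it follows that, for all $t\le T$,

$$
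KI_t\le k_t\le(1+\eta)KI_t,\qquad k_t\ge\frac1\eta,\qquad TL\le\eta GK,\qquad m'\ge\frac m{1+\eta}. \tag{4}
$$

**Defining the profile.** Name $\kappa\sum_tk_t$ of the circuits by tuples $(t,j,i,y)$ with $t\in[T]$, $j\in[L]$, $i\in[k_t/L]$ and $y\in[\kappa]$. Call the other $m'$ circuits *fillers*.

Each query $q$ draws $j_q\in[L]$ and, for each $t\le T$, an index $i_{q,t}\in[k_t/L]$. All draws are uniform and independent. The first $T$ choices of $q$ are

$$\sigma_q(t)=\big(t,\ j_q,\ i_{q,t},\ \chi_{j_q}(q)\big).$$

The fillers come next, followed by all remaining circuits.

**Bounding what a model can serve.** For $\psi\in\Phi$, $j\in[L]$, and a query $q$ with $\psi(q)=z$ and $\chi_j(q)=y$, define

$$
\omega_j^\psi(q)=\min\Big\{1,\ \frac{\Pr[\psi=z]}{\kappa\Pr[\psi=z,\chi_j=y]}\Big\},
\qquad \omega^\psi(q)=\omega^\psi_{j_q}(q),
$$

where the probabilities refer to a fresh uniform query. For all $z$ and $y$, we then have

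$$
\mathbb E_q\big[\omega_j^\psi(q)\,\mathbf 1[\psi(q)=z,\chi_j(q)=y]\big]
=\min\Big\{\Pr[\psi=z,\chi_j=y],\ \frac{\Pr[\psi=z]}\kappa\Big\}. \tag{5}
$$

For a pair $(\psi,g)$ with policy $\pi=g\circ\psi$, let

$$
Y_q=\mathbf 1[\pi(q)\text{ is a filler}]+\sum_{t\le T}\big(\kappa k_t\,\omega^\psi(q)+1\big)\mathbf 1[\pi(q)=\sigma_q(t)].
$$

We claim that some outcome of the draws satisfies, for all pairs $(\psi,g)$,

$$
\mathbb E_q\,\omega^\psi(q)\ge\beta-\eta
\qquad\text{and}\qquad
\mathbb E_qY_q\le(1+\eta)^2. \tag{6}
$$

By (5), the first average has mean at least $\beta$ over the draws. By Hoeffding's inequality, the first condition fails for a given $\psi$ with probability at most $e^{-2\eta^2n}$.

For the second condition, consider a cell $\psi^{-1}(z)$ of size $n_z$. If $g(z)$ is a filler, the cell contributes exactly $n_z$ to $\sum_qY_q$. If $g(z)=(t,j,i,y)$, a query in the cell contributes only when $\chi_j(q)=y$ and $(j_q,i_{q,t})=(j,i)$. The latter event has probability $1/k_t$. By (5) and (4), the expected contribution of the cell is at most

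$$\kappa\cdot\frac{n_z}\kappa+\frac{n_z}{k_t}\le(1+\eta)n_z.$$

The $Y_q$ are independent and lie in $[0,2\kappa k_1]$, and (4) gives $\kappa k_1\le3\sqrt{m\kappa}$. By the multiplicative Chernoff bound, the second condition fails for a given pair with probability at most $\exp(-\eta^2n/(18\sqrt{m\kappa}))$.

For $C\ge54/\eta^2$, each failure probability is at most $m^{-3d}$. There are at most $2m^d$ conditions, so the claim follows from a union bound. Fix a profile $\sigma$ satisfying (6).

Suppose a deterministic algorithm with distortion at most $D$ returns the model $\mu$ on $\sigma$, and that $\mu$ uses the map $\psi$. Write $\omega=\omega^\psi$, and put

$$
p_t=\mathbb E_q\big[\omega(q)\mu_q(\sigma_q(t))\big],
\qquad
\alpha=\mathbb E_q\sum_{\tau\le T+m'}\mu_q(\sigma_q(\tau)).
$$

Averaging (6) over the router gives

$$
\alpha+\kappa\sum_{t\le T}k_tp_t\le(1+\eta)^2. \tag{7}
$$

If $\kappa=1$, then $\omega^\psi\equiv1$ for every $\psi$. In that case (7) holds for every lottery, and the rest of the proof applies to randomized algorithms as well.

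**Defining the utilities.** Let $e_{q,\ell}$ be the utility vector that is uniform on the first $\ell$ circuits of $\sigma_q$. Fix $(t,j,i)$ and let $B=\{q:j_q=j,\ i_{q,t}=i\}$. Define

$$
u_q=\begin{cases}\omega(q)\,e_{q,t}+(1-\omega(q))\,e_{q,T+m'}&\text{if }q\in B,\\ e_{q,T+m'}&\text{otherwise.}\end{cases}
$$

This utility is unit-sum and consistent with $\sigma$. The map $\pi(q)=(t,j,i,\chi_j(q))$ is a policy because $\chi_j$ is a feature, and it selects $\sigma_q(t)$ on $B$. Thus (2) gives

$$
\frac1t\,\mathbb E_q[\omega\mathbf 1_B]
\le D\Big(\frac1t\,\mathbb E_q\Big[\omega\mathbf 1_B\sum_{\tau\le t}\mu_q(\sigma_q(\tau))\Big]+\frac\alpha{m'}\Big).
$$

For fixed $t$, the $k_t$ sets $B$ partition $\mathcal Q$. Summing over them, multiplying by $t$, and using (6), we get

$$
\beta-\eta\le D\Big(p_1+\dots+p_t+\frac{tk_t}{m'}\,\alpha\Big). \tag{8}
$$

**Bounding distortion.** Multiply (8) by $\kappa(k_t-k_{t+1})\ge0$ and sum over $t\le T$. This yields

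$$
\kappa k_1(\beta-\eta)\le D\Big(\kappa\sum_{t\le T}k_tp_t+\Gamma\alpha\Big),
\qquad
\Gamma:=\frac\kappa{m'}\sum_{t\le T}tk_t(k_t-k_{t+1}). \tag{9}
$$

Lemma A.1, applied with $y_t=a_t$, shows that $\sum_{t\le T}a_t(I_t-I_{t+1})\le G/2$. Rounding adds at most $L$ to each $KI_t$, and $a_t\le1$. Therefore

$$
\sum_{t\le T}a_t(k_t-k_{t+1})\le\frac{KG}2+KI_{T+1}+TL\le\frac{KG}2(1+4\eta).
$$

Since $tk_t\le(1+\eta)Ka_t$, $m'\ge m/(1+\eta)$ and $\kappa K^2G=2m$, we obtain $\Gamma\le(1+\eta)^2(1+4\eta)$. Moreover, $\kappa k_1\ge\kappa KG=\sqrt{2Gm\kappa}$. Combining (7) and (9),

$$D\ge\frac{\beta-\eta}{(1+\eta)^4(1+4\eta)}\sqrt{2Gm\kappa}.$$

For $\eta$ small in terms of $\varepsilon$, the fraction is at least $\beta-\varepsilon$. ∎

*Proof of Lemma A.1.* (i) Put $w=x/(1+x)$ and $J_t=\int_0^\infty w^te^{-x}dx$. Then $J_0=1$ and $I_t=J_{t-1}-J_t$. Since $w'=(1-w)^2$, integration by parts gives, for $t\ge1$,

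$$J_t=t\int_0^\infty w^{t-1}(1-w)^2e^{-x}dx=t(I_t-I_{t+1}).$$

Now $a_0-a_1=J_0-I_1=J_1$. For $t\ge2$,

$$a_{t-1}-a_t=(t-1)(I_{t-1}-I_t)-I_t=J_{t-1}-I_t=J_t.$$

(ii) Let $V_t=I_t/(2a_{t-1})>0$, so that $V_1=G/2$. Part (i) says that $a_{t-1}=t(2I_t-I_{t+1})$. Hence

$$\frac1t-V_{t+1}=\frac{2I_t-I_{t+1}}{2tI_t}=\frac1{4t^2V_t}.$$

(This is the recursion behind Stieltjes's continued fraction for $G$.) It follows that

$$
V_ty_{t-1}^2-V_{t+1}y_t^2-\frac{(y_{t-1}-y_t)y_t}t=V_t\Big(y_{t-1}-\frac{y_t}{2tV_t}\Big)^2\ge0.
$$

Summing over $t$ bounds the sum in (ii) by $V_1-V_{T+1}y_T^2\le G/2$. ∎

### A.2 Proof of Theorem 3.3

**Upper bound.** Uniform routing gives $D_{\rm det}\le m$.

For the other bound, take the lottery $\mu$ in (3). Let $p$ be the distribution on circuits obtained by drawing $\pi\sim\mu$ and then a uniform element of the range of $\pi$. Every range has at most $r$ elements, so $p(s)\ge\mu_q(s)/r$ for all $q$ and $s$. Using $p$ on every query, we get

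$$U(\pi)\le kr\,U(p)+\frac{Gm}{2k}\,U(\mathrm{unif})\qquad\text{for all }\pi\in\Pi.$$

For $k=\sqrt{Gm/(2r)}$, both coefficients equal $\sqrt{Gmr/2}$. The constant router $g\equiv(p+\mathrm{unif})/2$ defines a single post-trained model, and its distortion is at most $\sqrt{2Gmr}$.

**Lower bounds.** Write $\mathcal Z=[r]$, and call the random maps $\phi_1,\dots,\phi_N$. For $i\ne j$, the law of $(\phi_i(q),\phi_j(q))$ under a uniform query converges in probability to the uniform law on $[r]^2$ as $n\to\infty$. The condition on $n$ in Theorem A.3 eventually holds.

(a) Let $C$ be the constant of Theorem A.3 for $\varepsilon=1/8$. If $m<4C$, the bound $D_{\rm det}\ge1$ suffices. Otherwise, take

$$L=2,\qquad\kappa=\min\{r,\lfloor m/(4C)\rfloor\},\qquad\chi_j=\phi_j\bmod\kappa.$$

Each residue class contains at least $\lfloor r/\kappa\rfloor\ge r/(2\kappa)$ elements of $[r]$. For each $\psi=\phi_i$, some $j\in\{1,2\}$ differs from $i$, and its inner sum in the definition of $\beta$ is at least $1/2-o(1)$. So $\beta\ge1/4-o(1)$. Since $\kappa\ge\min\{r,m\}/(8C)$, Theorem A.3 gives the claim.

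(b) Take $L=\lceil4/\varepsilon\rceil\le N$, $\kappa=r$ and $\chi_j=\phi_j$. Then $\beta\ge1-1/L-o(1)$, which eventually exceeds $1-\varepsilon/2$. Apply Theorem A.3 with $\varepsilon/2$, as we may when $m/r\ge CL^2$. ∎

### A.3 Proof of Theorem 3.4

**Upper bound.** Fix $k\ge1$ and a profile $\sigma$, and let $f(q)=\sigma_q(1)$. Choose a lottery $\nu$ such that $\nu_q(f(q))\ge1/k$ outside a set $A$ of size at most $R(k)n$. The queries outside $A$ contribute at most $kU(\nu)$ to the utility of any policy. Applying Lemma A.2 to $A$ gives

$$U(\pi)\le kU(\nu)+kU(\mu)+\frac{GmR(k)}{2k}U(\mathrm{unif}).$$

Mix the three lotteries in proportion to their coefficients. The resulting distortion is at most $2k+GmR(k)/(2k)$. Taking the infimum over $k$ gives $D_{\rm rand}\le2\Lambda$.

For the lower bound, fix a randomized algorithm with distortion at most $D<\infty$. Put $k=72D$ and $\theta=1/k$. It suffices to show that

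$$R(k)\le\frac{8Dk}m, \tag{10}$$

since then $\Lambda\le72D+8D$.

**Neglected queries.** For each labeling $h:\mathcal Q\to[m]$, fix a profile whose first choices are $h$, and let $\nu^h$ be the algorithm's output on it. Define

$$\mathrm{Bad}(h)=\{q:\nu^h_q(h(q))<1/(2D)\}.$$

Given $\pi\in\Pi$, let $B=\{q\in\mathrm{Bad}(h):\pi(q)=h(q)\}$. Let the queries in $B$ value only their first choice, and let the others be indifferent. Then (2) gives $|B|\le D\big(|B|/(2D)+n/m\big)$, so $|B|\le2Dn/m$. Averaging over $\pi$ shows that

$$
\sum_{q\in\mathrm{Bad}(h)}b_q(h(q))\le\frac{2Dn}m\qquad\text{for every labeling }h\text{ and lottery }b. \tag{11}
$$

**Smoothing a lottery.** Given a lottery $\nu$, draw a policy from the equal mixture of $\nu$ and the constant policy $1$. Add to all its outputs, modulo $m$, one independent integer $\xi$ with $\Pr[\xi=j]=2^{-|j|}/3$. Since $\Pi$ is closed under relabeling, this defines a lottery $b=S\nu$. For every query $q$,

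$$
b_q(1)\ge\frac16,\qquad b_q(s)\ge\frac{\nu_q(s)}6,\qquad
\frac12\le\frac{b_q(s+1)}{b_q(s)}\le2\quad(s<m). \tag{12}
$$

The first two bounds come from the event $\xi=0$. The third holds because the probabilities of consecutive values of $\xi$ differ by a factor of two.

**An intermediate labeling.** Fix $f:\mathcal Q\to[m]$, and let $X=\prod_q[1,f(q)]$ be a product of real intervals. For $x\in X$, let $H_x$ be the random labeling that independently rounds each $x_q$ to $\lfloor x_q\rfloor$ or $\lceil x_q\rceil$, with mean $x_q$. Define

$$\nu^x=\mathbb E\,\nu^{H_x},\qquad b^x=S\nu^x,\qquad c_q(x)=\mathbb E\,b^x_q(H_x(q)).$$

These are continuous in $x$, because $\Pr[H_x=h]=\prod_q(1-|x_q-h(q)|)_+$.

Consider the map from $X$ to itself that sends each coordinate $x_q$ to the point of $[1,f(q)]$ nearest to $x_q+c_q(x)-\theta$. By Brouwer's theorem it has a fixed point $x$. Write $H=H_x$, $b=b^x$ and $A=\{q:x_q<f(q)\}$.

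If $c_q(x)<\theta$, the fixed-point condition forces $x_q=1$. But then $c_q(x)=b_q(1)\ge1/6>\theta$, a contradiction. If $c_q(x)>\theta$, the condition forces $x_q=f(q)$. Consequently,

$$
b_q(f(q))\ge\theta\quad(q\notin A),\qquad\qquad c_q(x)=\theta\quad(q\in A). \tag{13}
$$

**Bounding the size of $A$.** Fix $q\in A$. The support $E_q$ of $H(q)$ consists of one label or two consecutive labels. By (13), a convex combination of their $b_q$-values equals $\theta$. By (12), each of these values is therefore at least $\theta/2$, and their sum is at most $3\theta$. Hence

$$
\frac{\Pr[q\notin\mathrm{Bad}(H)]}{2D}
\le\mathbb E\,\nu^H_q(H(q))
\le\sum_{s\in E_q}\nu^x_q(s)
\le6\sum_{s\in E_q}b_q(s)\le18\theta=\frac1{4D}.
$$

Thus each $q\in A$ lies in $\mathrm{Bad}(H)$ with probability at least $1/2$. Some $h$ in the support of $H$ therefore has $|A\cap\mathrm{Bad}(h)|\ge|A|/2$. For this $h$, (11) gives

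$$\frac{|A|}2\cdot\frac\theta2\le\frac{2Dn}m,$$

that is, $|A|/n\le8Dk/m$. By (13), the lottery $b$ selects $f(q)$ with probability at least $1/k$ at every query outside $A$. Since $f$ was arbitrary, this proves (10). ∎

### A.4 Proof of Corollary 3.5

Let $v=\min\{\sqrt m,n/d\}$, and draw $f:\mathcal Q\to[m]$ uniformly at random. The number $X_\pi$ of queries on which a policy $\pi$ agrees with $f$ is binomial with parameters $n$ and $1/m$. So

$$\mathbb E\sum_{\pi\in\Pi}m^{X_\pi/2}\le m^d\Big(1+\frac{\sqrt m-1}m\Big)^n\le m^de^{n/\sqrt m}.$$

Hence there is an $f$ for which every policy satisfies

$$\frac{X_\pi}n\le\frac{2d}n+\frac2{\sqrt m\ln m}\le\frac5v.$$

For this $f$, every lottery has $\mathbb E_q\mu_q(f(q))\le5/v$. If $1\le k\le v/10$, Markov's inequality gives $R(k)\ge1/2$, and so $k+mR(k)/k\ge\sqrt{2m}\ge v/10$. If $k>v/10$, the same expression is trivially at least $v/10$. Thus $\Lambda\ge v/10$, and Theorem 3.4 gives $D_{\rm rand}\ge v/800$.

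For tightness, let $\Phi$ consist of a single map with $r=d$ nonempty cells, each of size at most $\lceil n/d\rceil$. Routing each cell to the favorite circuit of a random member has distortion at most $\lceil n/d\rceil\le2n/d$. Since $|\Phi|=1$, Theorem 3.2 also gives $D_{\rm det}=D_{\rm rand}\le\sqrt{2Gm}\le2\sqrt m$. ∎

### A.5 Proofs of Propositions 3.6 and 4.1

*Proof of Proposition 3.6.* Either form of feedback identifies a favorite circuit $f(q)$ for each query. A lottery with $\mu_q(f(q))\ge1/k^*$ for all $q$ then has distortion at most $k^*$. Uniform routing shows that $k^*\le m$.

Conversely, take an $f$ attaining $k^*$, and fix $\eta\in(0,1)$. For weights $w_q\in(0,1]$, let $u_q(f(q))=w_q$ and $u_q(s)=\eta w_q$ for $s\ne f(q)$. The feedback does not depend on the weights, so neither does the output $\mu$. Some query $q_0$ has $\mu_{q_0}(f(q_0))\le1/k^*$. Set $w_{q_0}=1$ and let the other weights tend to zero. Comparison with the constant policy $f(q_0)$ shows that the distortion is at least $1/(1/k^*+\eta)$. Now let $\eta\to0$.

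Finally, a fixed policy agrees with a uniformly random $f$ on more than $(1+\varepsilon)n/m$ queries with probability at most $e^{-\varepsilon^2n/(3m)}<m^{-d}$. So for some $f$, no policy does. For that $f$, every lottery has $\min_q\mu_q(f(q))\le(1+\varepsilon)/m$. ∎

*Proof of Proposition 4.1.* Fix $\psi\in\Phi$, and let $\mathrm{MI}$ denote mutual information under a uniform query. Since the features are independent,

$$\sum_{j=1}^L\mathrm{MI}(\psi;\chi_j)\le\mathrm{MI}(\psi;\chi_1,\dots,\chi_L)\le\ln r.$$

Each $\chi_j$ is uniform, so the inequalities of Pinsker and Jensen give

$$\beta\ge1-\sqrt{\frac{\ln r}{2L}}\ge\frac12.$$

Theorem A.3 with $\varepsilon=1/4$ gives the first inequality of the proposition. The upper bound in Theorem 3.2 gives the second. ∎
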